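# Sharp limits to phase invariance for energy models of complex cells built from affine Gaussian derivatives or confined to an affine Gaussian window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the phase dependence of purely spatial energy models of complex cells can be reduced, when the number of linear subunits is unrestricted.

For pointwise models in terms of affine Gaussian derivatives up to order $N$ at a single scale, whose orientation selectivity curve vanishes to order at least $m$ at the orthogonal orientation, we find the least possible phase modulation over a frequency band. It depends only on the band and on $N-m$. Three subunits attain it at all orientations simultaneously, whereas two cannot.

For arbitrary subunits under a common affine Gaussian window, we prove an uncertainty relation between the frequencies that drive the cell and its largest phase ripple. The affine Gabor pair with scale $\sigma_1$ and frequency $\nu$ has ripple $\exp(-\sigma_1^2\nu^2)$. Among models whose response at frequency $\nu$ stays bounded away from zero, the least ripple as $\sigma_1\nu\to\infty$ is
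$$\exp\big(-(c_*+o(1))\,\sigma_1^2\nu^2\big),\qquad c_*=\Big(\frac{\pi^2}{8G}\Big)^2=1.814\ldots,$$
where $G$ is Catalan's constant. We show that (i) this exponent is attained by three subunits whose tuning is arbitrarily close to that of the Gabor pair, while (ii) all pairs of subunits miss it by a fixed margin.

**Keywords** Complex cell · Phase invariance · Orientation selectivity · Quasi quadrature · Gabor function · Uncertainty principle

## 1 Introduction

A complex cell in the primary visual cortex is selective to the orientation of a grating, while largely indifferent to its phase. Energy models account for this by summing the squared outputs of linear subunits.

Lindeberg (2023) computed the responses to sine waves for two such models: (i) a quasi quadrature measure in terms of first- and second-order affine Gaussian derivatives, and (ii) an affine Gabor pair. In the purely spatial case, neither model is phase invariant. The quasi quadrature response is constant at the preferred orientation, for a suitable frequency, but oscillates more and more as the stimulus is rotated. Its orientation selectivity curve therefore had to be defined from a mean of the extreme values. The Gabor energy also retains an oscillating term.

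One may then ask how much of this phase dependence is due to the particular subunits, and how much is unavoidable. The question is not restricted to pairs of filters, since recorded neurons often have more than two subunits (Rust et al. 2005). The purpose of this article is to answer it for both model families, by lower bounds for any number of subunits together with matching constructions.

For pointwise Gaussian derivative models at a single scale, the answer is exact at each finite order. Of the $N$ available orders of differentiation, $m$ are consumed by making the orientation selectivity curve vanish to order $m$. Only the remaining $N-m$ can reduce the phase dependence (Result 1).

Our main results concern models where nothing is assumed about the subunits, except that their joint envelope lies under an affine Gaussian kernel. We derive a lower bound on the ripple, valid for all parameter values (Result 2). In the limit of many cycles under the window, its exponent is sharp and exceeds that of the Gabor pair by 81 % (Result 3). No pair of subunits can reach this exponent (Result 4). For subunits with a Gaussian length profile, the bound becomes an asymptotically sharp relation between the ripple, the elongation and the orientation bandwidth (Result 5).

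### 1.1 Structure of this article

Section 2 reviews related work, and Section 3 defines the models. Section 4 treats affine Gaussian derivatives. Section 5 treats general subunits under a Gaussian window, with the details of the construction in Appendix A. Section 6 relates the results to the orientation bandwidth, and Section 7 discusses their scope.

## 2 Related work

Energy models go back to Adelson and Bergen (1985) and Heeger (1992). Sums of squared Gaussian derivative responses were proposed by Koenderink and van Doorn (1990) and developed into quasi quadrature measures by Lindeberg (2018, 2023). Lindeberg (2025) added derivatives up to order four and spatial integration. Hansard and Horaud (2011) instead obtained shift insensitivity from a maximum over filters synthesized from Gaussian derivatives. These works analyze specific models.

Quadrature pairs have been approximated and compared by Freeman and Adelson (1991) and Boukerroui et al. (2004), and the localization of exact Hilbert pairs has been studied by Chaudhury and Unser (2011). Daugman (1985) and Barbieri et al. (2013) applied uncertainty principles to the resolution of individual linear receptive fields. We are not aware of earlier sharp lower bounds on the phase dependence of sums of arbitrarily many squared responses.

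The construction in Section 4 combines two known ideas: (i) the monogenic signal of Felsberg and Sommer (2001), and (ii) Zolotarev's extremal rational functions, as used for pairs of phase-shifting networks by Darlington (1950). The new part is that no number of subunits can do better.

The number $8G/\pi^2$ in Section 5 is known from other problems. Its reciprocal is the best weak type constant for conjugate functions (Davis 1974), and it occurs in the free boundary problem for seepage through a dam (Polubarinova-Kochina 1962). Up to a rotation, our conformal map is the one by which Gross (2019) embeds the uniform distribution in planar Brownian motion. The proofs below do not rely on those results.

## 3 Energy models of complex cells

### 3.1 Responses to sine waves

Let $T_1,\dots,T_n$ be real integrable functions of $\mathbf x=(x_1,x_2)^T$, not all zero, and let
$$Q^2=\sum_j (T_j*f)^2,\qquad \hat T_j(\xi)=\int T_j(\mathbf x)\,e^{-i\xi^T\mathbf x}\,d\mathbf x .$$
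For the probe $f=\sin(\xi^T\mathbf x+\beta)$ with $\xi=\omega(\cos\theta,\sin\theta)^T$, we have
$$Q^2=\tfrac12E(\xi)-\tfrac12\operatorname{Re}\big(S(\xi)\,e^{2i(\xi^T\mathbf x+\beta)}\big),\qquad E=\sum_j|\hat T_j|^2,\quad S=\sum_j\hat T_j^2. \tag{1}$$
We define the *modulation depth*, the *ripple* and the phase-averaged *orientation selectivity curve* as
$$\rho(\xi)=\frac{|S(\xi)|}{E(\xi)},\qquad \varepsilon=\sup_\xi|S(\xi)|,\qquad r(\theta)^2=\frac{\sup_{\omega>0}E(\xi)}{E_{\max}},$$
where $E_{\max}=\sup_\xi E$. Suprema of $\rho$ are taken over points with $E>0$. As in Lindeberg (2023), the frequency is adapted to each orientation.

Let $g$ be the Gaussian probability density with covariance matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$, and let $\kappa=\sigma_2/\sigma_1$. We introduce normalized polar coordinates by $(\sigma_1\xi_1,\sigma_2\xi_2)=s(\cos\psi,\sin\psi)$, so that
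$$s=\sigma_1\omega\sqrt{\cos^2\theta+\kappa^2\sin^2\theta},\qquad \cos\psi=\frac{\cos\theta}{\sqrt{\cos^2\theta+\kappa^2\sin^2\theta}}.$$
The affine Gaussian derivative of order $m$ has the curve $r(\theta)=|\cos\psi|^m$ (Lindeberg 2023, 2024).

### 3.2 Models in terms of affine Gaussian derivatives

A *derivative model of order $N$* has subunits $T_j=P_j(X_1,X_2)\,g$, where $X_k=\sigma_k\partial_{x_k}$ and the $P_j$ are real polynomials of degree at most $N$. Thus
$$\hat T_j=P_j(is\cos\psi,\,is\sin\psi)\,e^{-s^2/2}.$$
The quasi quadrature measure has $P_1=X_1$ and $P_2=\sqrt C X_1^2$, which gives
$$\rho=\frac{|1-Cs^2\cos^2\psi|}{1+Cs^2\cos^2\psi}. \tag{2}$$

### 3.3 Models confined to an affine Gaussian window

A model is *windowed* if
$$\sum_jT_j(\mathbf x)^2\le g(\mathbf x)^2\quad\text{for all }\mathbf x. \tag{3}$$
The left-hand side is the squared response to a point stimulus. Condition (3) thus limits the observable extent of the cell and fixes the unit of gain. It implies $\varepsilon\le E_{\max}\le1$.

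The affine Gabor pair $T_{\rm even}=g\cos\nu x_1$, $T_{\rm odd}=g\sin\nu x_1$ satisfies (3) with equality, and has
$$S=e^{-\sigma_1^2\nu^2-s^2},\qquad \varepsilon=e^{-\sigma_1^2\nu^2},\qquad E(\nu,0)=\tfrac12\big(1+e^{-4\sigma_1^2\nu^2}\big). \tag{4}$$

In Results 2 and 5, the sums over $j$ may be replaced by integrals with respect to a positive measure. Those results therefore also cover the spatially integrated models of Lindeberg (2025), which satisfy (3) for a larger $\Sigma$ after a change of gain.

## 4 Phase invariance for models in terms of affine Gaussian derivatives

Fix a band $I=[s_1,s_2]$ with $0<s_1<s_2$ and integers $1\le m<N$, and put $d=N-m$. Define
$$\vartheta_d=\min_{c_1,\dots,c_d>0}\ \max_{s\in I}\ \prod_{k=1}^d\Big|\frac{s-c_k}{s+c_k}\Big|,\qquad \rho_d=\frac{2\vartheta_d}{1+\vartheta_d^2}. \tag{5}$$
This is a classical problem of Zolotarev. The minimum exists, since we may restrict to $c_k\in I$, and it is non-increasing in $d$.

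### 4.1 Lower bound for any number of subunits

Consider a derivative model of order $N$ with $r(\theta)=O(|\cos\theta|^m)$, and an orientation at which $r(\theta)>0$.

**Step I:** Write a non-zero $P_j$ as $X_1^k\tilde P$ with $\tilde P(0,\cdot)\not\equiv0$. Choosing $s$ with $\tilde P(0,is)\ne0$ and letting $\psi\to\pi/2$ shows that $k\ge m$. Along the given orientation, we therefore have
$$\hat T_j=(is\cos\psi)^m\,e^{-s^2/2}\,v_j(is)$$
with real polynomials $v_j$ of degree at most $d$. Common factors do not affect $\rho$, so we remove them. If the $v_j$ are then constant, $\rho=1$. Otherwise, $\sum v_j^2$ is positive on the real line and factors as
$$\sum_jv_j^2=HH^\#,\qquad H^\#(t)=\overline{H(\bar t)},$$
where $H$ has degree $\max_j\deg v_j\ge1$ and all its zeros in the open lower half-plane.

**Step II:** The functions $w=(v_j/H)_j$ and $\Theta=H^\#/H$ are bounded and analytic in the upper half-plane, with $\sum w_j^2=\Theta$. On the real line, $\|w\|=|\Theta|=1$ and $w\bar\Theta=\bar w$.

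Fix $s>0$. After multiplying $H$ by a unimodular constant, $\vartheta=\Theta(is)$ lies in $[0,1)$. Write $w(is)=w'+iw''$ with real vectors $w',w''$, and let $e_0=\|w(is)\|^2$. Then
$$\rho=\vartheta/e_0,\qquad 2\|w'\|^2=e_0+\vartheta,\qquad 2\|w''\|^2=e_0-\vartheta .$$
With respect to the Poisson measure of the point $is$, the functions $1+\Theta$ and $1-\Theta$ are orthogonal, with squared norms $2(1\pm\vartheta)$. The inner products of $w$ with them are $2w'$ and $2iw''$. Bessel's inequality gives
$$1\ge\frac{e_0+\vartheta}{1+\vartheta}+\frac{e_0-\vartheta}{1-\vartheta}=\frac{2(e_0-\vartheta^2)}{1-\vartheta^2},\qquad\text{hence}\qquad \rho\ge\frac{2\vartheta}{1+\vartheta^2}.$$

**Step III:** A zero of $H$ with modulus $c$ and imaginary part $-q$ contributes to $\vartheta^2$ the factor
$$\frac{s^2+c^2-2sq}{s^2+c^2+2sq}\ge\Big(\frac{s-c}{s+c}\Big)^2 .$$
Thus $\max_I\vartheta\ge\vartheta_d$, and $\sup_I\rho\ge\rho_d$.

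### 4.2 Models with three and with two subunits

For minimizers $c_k$ in (5), write $\prod(s+c_k)=A_0(s^2)+sA_1(s^2)$. With $\Delta=X_1^2+X_2^2$, take
$$P_1=X_1^mA_0(-\Delta),\qquad P_2=X_1^{m+1}A_1(-\Delta),\qquad P_3=X_1^mX_2A_1(-\Delta). \tag{6}$$
These polynomials have degree at most $N$. Up to the common factor $(s\cos\psi)^{2m}e^{-s^2}$, the quantities $E$ and $|S|$ equal
$$A_0^2+s^2A_1^2=\tfrac12\prod(s+c_k)^2+\tfrac12\prod(s-c_k)^2,\qquad |A_0^2-s^2A_1^2|=\prod|s^2-c_k^2| .$$
Hence $r(\theta)=|\cos\psi|^m$, and $\max_I\rho=\rho_d$ whenever $\cos\theta\neq0$.

For two subunits, $1-\rho^2=J^2$ with $J=2\operatorname{Im}(\hat T_1\overline{\hat T_2})/E$. Fix an $s$ at which $E$ does not vanish identically in $\psi$. Then $J$ is a bounded ratio of trigonometric polynomials, so it extends continuously to all $\psi$. Since $J(\psi+\pi)=-J(\psi)$, it has a zero.

**Result 1.** *Let $1\le m<N$.*

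*(i) Every derivative model of order $N$ with $r(\theta)=O(|\cos\theta|^m)$ has $\sup_{s\in I}\rho\ge\rho_{N-m}$ at every orientation where $r(\theta)>0$.*

*(ii) The three subunits (6) give equality at all these orientations, and have $r(\theta)=|\cos\psi|^m$.*

*(iii) Every derivative model with two subunits has $\sup_\theta\rho=1$ at every $s$ to which it responds.*

### 4.3 Consequences for quasi quadrature measures

For the two-octave band $I=[1/2,2]$, we obtain:

| $N-m$ | $\prod(s+c_k)$ | $\rho_{N-m}$ |
|---|---|---|
| 1 | $s+1$ | $3/5$ |
| 2 | $s^2+\sqrt5\,s+1$ | $\le1/9$ |
| 3 | $(s+1)(s^2+2.36\,s+1)$ | $<1/50$ |

To verify the entries, put $t=(s+1/s)/2\in[1,5/4]$. The factor $s+1$ contributes $\sqrt{(t-1)/(t+1)}$ to (5), and a factor $s^2+2ks+1$ contributes $|t-k|/(t+k)$. By scaling, the values apply to any two-octave band.

By (2), the quasi quadrature measure is optimal for $N=2$, $m=1$ at the preferred orientation, if $Cs_1s_2=1$. Its modulation depth does, however, tend to 1 as $\theta\to\pi/2$. Adding the single subunit $\sqrt CX_1X_2\,g$ gives (6) up to a constant factor. The response is then exactly phase independent at $s=C^{-1/2}$ for every orientation, with the orientation selectivity of a first-order simple cell.

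Summing the squared responses of orders $k=1,\dots,4$ with weights $C^{k-1}$, as Lindeberg (2025) does before spatial integration, leaves (2) unchanged. The modulation over two octaves thus remains at least 60 %, whereas (6) achieves less than 2 % with $N=4$ and $m=1$.

## 5 Phase invariance for general subunits under an affine Gaussian window

From here on, $z=x+iy$ denotes a complex frequency variable, and
$$G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2},\qquad a=\frac{8G}{\pi^2}=0.7424\ldots,\qquad \phi(y)=y^2-(1-|y|)_+^2 .$$
Thus $\phi(y)=2|y|-1$ for $|y|\le1$, and $c_*=a^{-2}$.

The idea behind the lower bound is that the $\hat T_j$ are real at imaginary frequencies. There, the terms in $S$ cannot cancel, however many they are.

### 5.1 A comparison function

On the closed unit disc, let
$$\operatorname{Ti}_p(\zeta)=\sum_{k\ge0}\frac{(-1)^k\zeta^{2k+1}}{(2k+1)^p},\qquad Z(\zeta)=\frac8{\pi^2}\operatorname{Ti}_2(\zeta).$$
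In the open disc,
$$\operatorname{Re}Z'(\zeta)=\frac8{\pi^2}\int_0^1\operatorname{Re}\frac{1}{1+t^2\zeta^2}\,dt\ge\frac4{\pi^2}.$$
Hence $|Z(\zeta)-Z(\zeta')|\ge4|\zeta-\zeta'|/\pi^2$, and $Z$ is injective on the closed disc. It commutes with the reflections in both axes, and $|Z|\le1$, $Z(1)=a$, $Z(i)=i$.

Consequently, $Z$ maps the open right half-disc onto a domain $\Omega\subset\{x>0\}$ that meets the real axis in $(0,a)$. Its boundary consists of $[-i,i]$ and an arc $\Gamma$, which is analytic except at its end points. The Fourier series of the triangular wave gives
$$\operatorname{Im}Z(e^{i\alpha})=2\alpha/\pi\qquad(|\alpha|\le\pi/2). \tag{7}$$
Define $u$, continuous on $\overline\Omega$ and harmonic in $\Omega$, by
$$u(Z(\zeta))=-1+\frac{32}{\pi^3}\operatorname{Re}\big(\operatorname{Ti}_3(\zeta)-\operatorname{Ti}_2(\zeta)\log\zeta\big).$$
Differentiation gives
$$u_x=-\tfrac4\pi\ln|\zeta|,\qquad u_y=\tfrac4\pi\arg\zeta. \tag{8}$$
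This function has the following properties:

(a) *$u(iy)=2|y|-1$ for $|y|\le1$.* This follows since $\operatorname{Ti}_2$ and $\operatorname{Ti}_3$ are imaginary for imaginary $\zeta$.

(b) *$u=y^2$ on $\Gamma$, and the gradients agree on the open arc.* The gradients agree by (7) and (8), and $u(a)=0$ because $\operatorname{Ti}_3(1)=\pi^3/32$.

(c) *$u_x>0$ and $u<y^2$ in $\Omega$.* For the second claim, move to the right until $\Gamma$ is met.

(d) *$u(x)\le-(a-x)^2$ on $[0,a]$.* Indeed, $u(a)=u_x(a)=0$ and $u_{xx}=-\pi/(2\arctan\zeta)\le-2$.

Extend $u$ evenly in $x$ to $-\Omega$, and as $y^2$ to the rest of the plane. Then:

(e) *$u$ is continuous and subharmonic on $\mathbb C$, with $u\le y^2$ and $u(iy)=\phi(y)$.* Each piece is subharmonic. The gradient is continuous across the open arcs $\pm\Gamma$, and $u_x$ jumps upwards across the open segments from $0$ to $\pm i$. The points $0,\pm i$ are removable by continuity.

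### 5.2 Lower bound for any number of subunits

Consider a windowed model and any $\Lambda>0$ with $\varepsilon\le e^{-\Lambda}$. Write a given frequency as $\xi=s\,\mathbf e$ with $\mathbf e^T\Sigma\,\mathbf e=1$, and define the entire functions $h_j(z)=\hat T_j(\sqrt\Lambda\,z\,\mathbf e)$.

**Step I:** By (3) and the triangle inequality for vector-valued integrals,
$$\|h(z)\|\le\int g(\mathbf x)\,e^{\sqrt\Lambda\,y\,\mathbf e^T\mathbf x}\,d\mathbf x=e^{\Lambda y^2/2}. \tag{9}$$

**Step II:** The function $\sum h_j^2$ has modulus at most $e^{\Lambda}$ for $|y|\le1$, and at most $e^{-\Lambda}$ for $y=0$. The three lines theorem, together with (9) for $|y|\ge1$, gives
$$\Big|\sum_jh_j(z)^2\Big|\le e^{\Lambda\phi(y)}. \tag{10}$$
Each $h_j(iy)$ is real, so $\|h(iy)\|^2\le e^{\Lambda\phi(y)}$.

**Step III:** The function $\Lambda^{-1}\ln\|h\|^2$ is subharmonic. It is at most $u$ on $\Gamma$ by Step I and (b), and on $[-i,i]$ by Step II and (a). By the maximum principle, it is at most $u$ on $\overline\Omega$. For $s\le a\sqrt\Lambda$, property (d) now gives
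$$\ln E(\xi)\le\Lambda\,u(s/\sqrt\Lambda)\le-(a\sqrt\Lambda-s)^2 .$$
Thus $a\sqrt\Lambda\le s+\sqrt{\ln(1/E(\xi))}$, which also holds trivially for $s>a\sqrt\Lambda$.

**Result 2.** *Every windowed model has $\varepsilon>0$, and for every $\xi$ with $E(\xi)>0$,*
$$\frac{8G}{\pi^2}\sqrt{\ln\frac1\varepsilon}\ \le\ \sigma_1\omega\sqrt{\cos^2\theta+\kappa^2\sin^2\theta}+\sqrt{\ln\frac1{E(\xi)}}. \tag{11}$$

In particular, if $\sigma_1\nu\to\infty$ while $E(\nu,0)$ stays bounded away from zero, then $\varepsilon\ge\exp(-(c_*+o(1))\sigma_1^2\nu^2)$.

### 5.3 Attaining the bound with three subunits

The Gabor pair has exponent 1 by (4), so one might expect that (11) could be improved. Appendix A shows that it cannot. There, we first build one subunit whose Fourier transform grows nearly as $e^{\Lambda u/2}$. We then dominate its square on the imaginary axis by a function that is small on the real axis. Finally, we write the difference as a sum of two squares that respect the window.

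**Result 3.** *For every $\eta>0$ and all sufficiently large $\sigma_1\nu$, there is a windowed model with three subunits such that*
$$\|T_1-T_{\rm even}\|_{L^1}+\|T_2-T_{\rm odd}\|_{L^1}+\|T_3\|_{L^1}\le\eta,\qquad \varepsilon\le e^{-(c_*-\eta)\sigma_1^2\nu^2}.$$
*Each subunit is a function of $x_1$ times $e^{-x_2^2/2\sigma_2^2}$.*

The amplitude $\sqrt E$ of this model differs from that of the Gabor pair by at most $\eta$, for all frequencies and orientations. The constant in (11) is therefore the best possible.

### 5.4 Two subunits do not attain the bound

Suppose that there were windowed pairs, with $\Lambda_n=\ln(1/\varepsilon_n)>0$, and frequencies $\xi^{(n)}$ such that
$$E_n(\xi^{(n)})\ge e^{-\Lambda_n/n},\qquad z_n:=s(\xi^{(n)})/\sqrt{\Lambda_n}<a+1/n .$$
By Result 2, $z_n\to a$. We will derive a contradiction.

**Step I:** With $h_1,h_2$ as in Section 5.2, let $H_n=h_1\pm ih_2$, with the sign chosen so that $|H_n(z_n)|^2\ge E_n(\xi^{(n)})$. Since $|T_1\pm iT_2|\le g$, the bound (9) holds for $H_n$. Moreover, $|H_n(z)H_n(-\bar z)|=|h_1(z)^2+h_2(z)^2|$. By (10), the subharmonic functions $V_n=2\Lambda_n^{-1}\ln|H_n|$ therefore satisfy
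$$V_n\le y^2,\qquad V_n(z)+V_n(-\bar z)\le2\phi(y),\qquad V_n(z_n)\ge-1/n .$$

We use the following compactness theorem (Hörmander 1990, Theorem 4.1.9). If subharmonic functions on a domain are locally uniformly bounded above, and do not tend to $-\infty$ locally uniformly, then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $V$. Along it, $\limsup\sup_KV_n\le\sup_KV$ for compact sets $K$.

Subharmonic functions are upper semicontinuous and equal the limits of their local means. Hence, at every point,
$$V\le y^2,\qquad V(z)+V(-\bar z)\le2\phi(y),\qquad V(a)\ge0. \tag{12}$$
As in Section 5.2, it follows that $V\le u$ in $\Omega$.

**Step II:** We claim that $V=u$ in $\Omega$. Otherwise, $u-V$ is positive and superharmonic there. Take a disc $D_1\subset\Omega$ tangent to $\Gamma$ at $a$. Comparison with a logarithm on an annulus (Hopf's lemma) gives $u-V\ge c\operatorname{dist}(z,\partial D_1)$ in $D_1$ near $a$, with $c>0$.

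Since $V\le u\le y^2$ near $a$, the mean of $V$ over $|z-a|=t$ is then at most $t^2-c't$ for small $t$, with $c'>0$. This contradicts $V(a)\ge0$.

**Step III:** By upper semicontinuity, $V(iy)\ge2|y|-1$ for $|y|\le1$. In the strip $0<y<1$, put $v=V-(2y-1)$. The subharmonic function $v(z)+v(-\bar z)$ is non-positive by (12) and vanishes on the imaginary axis. It therefore vanishes identically.

Thus both $v$ and $-v$ are subharmonic, so $v$ is harmonic, and (12) gives $|v|\le(1-y)^2$. After reflection in the line $y=1$, both $v$ and its gradient vanish on that line. Hence $v\equiv0$, which contradicts $u_x>0$ in $\Omega$.

**Result 4.** *There is an absolute constant $\eta_0>0$ such that every windowed model with two subunits satisfies*
$$(a+\eta_0)\sqrt{\ln(1/\varepsilon)}\le s(\xi)\qquad\text{whenever }E(\xi)\ge\varepsilon^{\eta_0}.$$

If $\sigma_1\nu\to\infty$ while $E(\nu,0)$ stays bounded away from zero, the exponent of a pair is thus asymptotically at most $(a+\eta_0)^{-2}<c_*$.

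## 6 Relations to the orientation bandwidth

Consider a windowed model with a *Gaussian length profile*, meaning that each subunit is a function of $x_1$ times $e^{-x_2^2/2\sigma_2^2}$. The purely spatial receptive fields in Lindeberg (2023) have this product form. For $|\theta|<\pi/2$,
$$r(\theta)^2=\max_{\xi_1}\ \frac{E(\xi_1,0)}{E_{\max}}\ e^{-\sigma_1^2\xi_1^2\kappa^2\tan^2\theta}. \tag{13}$$
Let the bandwidth $B$ be the supremum of the $\theta\in[0,\pi/2)$ with $r(\theta)\ge1/\sqrt2$. For such a $\theta$, both factors in (13) are at least $1/2$ at a maximizing $\xi_1$. Applying (11) at $(\xi_1,0)$ and letting $\theta\to B$ gives (14) below.

For sharpness, take the models in Result 3 with $\eta\to0$ and $\sigma_1\nu\to\infty$. Then $E(\nu,0)$ and $E_{\max}$ both tend to $1/2$. Inserting $\xi_1=\nu$ in (13) gives $\kappa\tan B\ge(1-o(1))\sqrt{\ln2}/(\sigma_1\nu)$, while $a\sqrt{\ln(1/\varepsilon)}\ge(1-o(1))\sigma_1\nu$.

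**Result 5.** *Every windowed model with a Gaussian length profile satisfies*
$$\frac{8G}{\pi^2}\sqrt{\ln\frac1\varepsilon}\le\frac{\sqrt{\ln2}}{\kappa\tan B}+\sqrt{\ln\frac2{E_{\max}}}. \tag{14}$$
*For each $\kappa$, there are such models with three subunits for which $B\to0$, $E_{\max}\to1/2$ and the ratio of the two sides tends to 1.*

For given elongation and peak gain, a sufficiently small ripple thus forces narrow orientation selectivity. In the narrowly tuned limit, the optimal models have $\varepsilon=2^{-(c_*+o(1))/(\kappa\tan B)^2}$. By (4) and (13), the Gabor pair has $\varepsilon=2^{-(1+o(1))/(\kappa\tan B)^2}$.

## 7 Summary and discussion

We have determined the least phase dependence for two classes of energy models, which contain the two purely spatial complex cell models of Lindeberg (2023). In both classes, a third subunit gives a strict improvement over every pair. Further subunits improve neither the optimal modulation depth in the first class nor the optimal exponent in the second.

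Concerning limitations, the analysis is restricted to purely spatial sums of squared linear responses. Result 1 does not cover spatial integration or mixtures of scales. The inequalities (11) and (14) hold for all parameter values, but their sharpness is asymptotic. We have not estimated how large $\sigma_1\nu$ must be in Result 3, and we do not claim an improvement over the Gabor pair at the values $\sigma_1\nu\le2$ plotted by Lindeberg (2023).

The constant in Result 4 comes from a compactness argument. The optimal exponent for pairs thus lies in $[1,c_*)$, and its value remains open.

## Appendix A: Construction of the three subunits in Result 3

By scaling, we may take $\sigma_1=1$. It suffices to work in one dimension, under the standard Gaussian density $g_1$, and then multiply by the Gaussian density in $x_2$. That multiplication does not change $\varepsilon$.

Below, $\Lambda=2n\to\infty$ through the even integers, with all other parameters fixed. We write
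$$[F]=2\Lambda^{-1}\ln|F| .$$

**Step I: A target function with isolated peaks.** Fix $b\in(a,1)$ and $\lambda\in(1/2,1)$. Let $D$ be a closed disc with centre $b$ and radius $r_0\le1/4$, disjoint from $\overline\Omega$, and put $\delta=(1-\lambda)r_0^2/2$. Let
$$\Phi(z)=\tfrac12|z|^2\quad(|z|\le2),\qquad \Phi(z)=2+4\ln(|z|/2)\quad(|z|\ge2).$$
This function is subharmonic and at most $|z|^2/2$. Define
$$U=\begin{cases}\max\big(y^2-\delta,\ -\lambda\operatorname{Re}(z\mp b)^2\big)&\text{in }\pm D,\\ u-\delta+\Phi-\tfrac12|z|^2&\text{elsewhere.}\end{cases}$$
We have
$$-\lambda\operatorname{Re}(z-b)^2=y^2-\lambda(x-b)^2-(1-\lambda)y^2,$$
which is at most $y^2-2\delta$ on $\partial D$. Together with (e), this shows that:

- $U$ is continuous, subharmonic, and even in both $x$ and $y$;
- $U<y^2$ except at $\pm b$, and $U(iy)\le\phi(y)-\delta$;
- $U=-\lambda\operatorname{Re}(z-b)^2$ in a neighbourhood of $D_0=\{|z-b|\le\sqrt\delta\}$;
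- $U+\tfrac12\operatorname{Re}z^2=\Phi-\delta$ for $|z|\ge5/4$.

**Step II: The first polynomial.** The Riesz representation and Liouville's theorem give
$$U+\tfrac12\operatorname{Re}z^2=c_0+4\int\ln|z-\zeta|\,d\mu(\zeta).$$
Here $\mu$ is a probability measure on $|\zeta|\le2$, symmetric in both axes, whose support avoids $\pm D_0$. Choose points $\zeta_1,\dots,\zeta_n$ in this support whose empirical measures converge weakly to $\mu$, and set
$$q(z)=e^{\Lambda c_0/2}\prod_{k=1}^n(z^2-\zeta_k^2)(z^2-\bar\zeta_k^2),\qquad h=q\,e^{-\Lambda z^2/4}.$$
The polynomial $q$ is even, has real coefficients and has degree $2\Lambda$. We have, uniformly,
$$[h]\le U+o(1)\ \text{ on }\mathbb C,\qquad [h]\to U\ \text{ near }\pm D_0. \tag{15}$$
Indeed, the potentials converge uniformly on closed sets that avoid the support. On compact sets, the upper bound follows by replacing $\ln|z-\zeta|$ with the continuous kernel $\ln\max(|z-\zeta|,t)$. The corresponding potential of $\mu$ is a circular mean of the original one. It converges uniformly as $t\to0$, since $U$ is continuous.

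**Step III: A majorant on the imaginary axis.** Put $J=\{t:1\le|t|\le4\}$ and
$$\Psi=\tfrac12\operatorname{Re}z^2+\phi(y)\ge\tfrac12|z|^2-1,\qquad \ell_t(z)=\tfrac12z^2-2itz-t^2 .$$
Then $\max_{t\in J}\operatorname{Re}\ell_t\le\Psi$, with equality for $|y|\le4$. There is an integer $M\ge8$ such that, for all $t\in J$,
$$M\ln|1+\ell_t/M|\le\Psi+\delta/8\ \text{ on }\mathbb C,\qquad M\ln|1+\ell_t/M|\ge\operatorname{Re}\ell_t-\delta/8\ \text{ for }|z|\le4 .$$
On any fixed disc, both inequalities hold for large $M$ by uniform convergence. Outside a disc that does not depend on $M$, we have $|\ell_t|\le\sqrt2\,\Psi$, and therefore
$$|1+\ell_t/M|^2\le1+2\Psi/M+2\Psi^2/M^2\le e^{2\Psi/M}.$$
Define
$$w(z)=e^{-\delta\Lambda/2}\Big(\int_J\big(1+\ell_t(z)/M\big)^{M\Lambda}dt+e^{6\Lambda}(z/4)^{16\Lambda}\Big).$$
By the symmetry of $J$, this is an even polynomial with real coefficients, of degree at most $2M\Lambda$. Since $6+16\ln(|z|/4)\le|z|^2/2-2\le\Psi$, we get for large $\Lambda$
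$$\big|w(z)\,e^{-\Lambda z^2/2}\big|\le e^{\Lambda(\phi(y)-\delta/4)}. \tag{16}$$

On the imaginary axis, the integrand and the monomial are non-negative. For $|y|\le4$, the function $t\mapsto\ell_t(iy)$ has Lipschitz constant at most 16 on $J$. Integrating over an interval of length $1/\Lambda$ that contains its maximizer gives
$$w(iy)\ge e^{-16}\Lambda^{-1}e^{\Lambda(\Psi(iy)-5\delta/8)},\qquad\text{whereas}\qquad q(iy)^2\le e^{\Lambda(\Psi(iy)-\delta+o(1))}.$$
For $|y|\ge4$, the monomial term alone exceeds $q(iy)^2\le e^{\Lambda(\Phi(iy)-\delta+o(1))}$, because $\Phi(iy)<6+16\ln(|y|/4)$. Hence, for large $\Lambda$,
$$p=w-q^2$$
is positive on the whole imaginary axis.

**Step IV: A balanced factorization.** The polynomial $p$ is real and even, with no imaginary zeros. Thus $p(z)=p(0)\prod_kf_k(z)f_k(-z)$, with real polynomials $f_k$ of degree one or two and $f_k(0)=1$. For any choice of signs,
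$$p_1(z)=\sqrt{p(0)}\prod_kf_k(\pm z)$$
is a real polynomial of degree at most $M\Lambda$ with $p_1(z)p_1(-z)=p(z)$. We will choose the signs so that these two factors have comparable size.

Fix $R\ge2$ such that $1+2M\ln|z|\le|z|^2/4$ for $|z|\ge R$. Summing over the zeros $c$ of $p_1$, let
$$\chi(z)=\sum_c\ln\frac{\max(|z-c|,1/\Lambda)}{\max(|z+c|,1/\Lambda)} .$$
Changing one sign negates the contribution of that factor. For $|z|\le R$, each term has modulus at most $\ln(1+2R\Lambda)$. With independent random signs, Hoeffding's inequality therefore gives, for each such $z$ and a constant $c_1>0$,
$$\Pr\big(|\chi(z)|>\Lambda^{2/3}\big)\le2\exp\big(-c_1\Lambda^{1/3}/\ln^2\Lambda\big).$$
The function $\chi$ has Lipschitz constant at most $2M\Lambda^2$. A union bound over a $\Lambda^{-2}$-net with $O(\Lambda^4)$ points thus yields signs for which $\chi=o(\Lambda)$ uniformly on $|z|\le R$.

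The mean of $\ln|z'-c|$ over the circle $|z'-z|=1/\Lambda$ is $\ln\max(|z-c|,1/\Lambda)$. Hence
$$\ln|p_1(z)|^2\le\big(\text{mean of }\ln|p|\text{ over that circle}\big)+\chi(z), \tag{17}$$
with equality if $p$ has no zero within distance $1/\Lambda$ of $z$. Put $H=p_1e^{-\Lambda z^2/4}$, so that
$$H(z)H(-z)+h(z)^2=w(z)\,e^{-\Lambda z^2/2}. \tag{18}$$
We estimate $H$ in three regions:

- On $|z|\le R$, (15)–(17) give $[H]\le\max(U,\phi-\delta/4)+o(1)$.
- Near $\pm D_0$, we have $U\ge y^2-\delta$ and $\phi\le y^2-9/16$, so $w/q^2\to0$ uniformly. Thus $p$ has no zeros there, and equality in (17) gives $[H]\to U$ uniformly.
- On $|z|=1$, the first estimate gives $[p_1]\le1$ for large $\Lambda$. The maximum principle for $p_1(z)/z^{M\Lambda}$ then gives $[p_1]\le1+2M\ln|z|$ for $|z|\ge1$. Hence $[H]\le y^2-|z|^2/4$ for $|z|\ge R$. The same argument applies to $h$.

Since $U<y^2$ away from $\pm b$, there is a $\delta_1>0$ such that, for large $\Lambda$,
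$$[H],\ [h]\le y^2-\delta_1(1+x^2)\qquad\text{outside }\pm D_0. \tag{19}$$

**Step V: Selecting one peak.** Fix $0<\tau<\min(\delta_1,\sqrt\delta)$. Multiplying $H$ by $e^{\lambda\tau\Lambda z}$ leaves (18) unchanged. Near $D_0$, write
$$e^{\lambda\tau\Lambda z}H=\pm e^{\Lambda F/2},$$
with $F$ analytic and real on the real axis. The real part of $F$ converges uniformly by Step IV. Hence, on $D_0$ and with all derivatives,
$$F\to\gamma-\lambda(z-b-\tau)^2,\qquad \gamma=\lambda(2\tau b+\tau^2)>0 .$$
So $F$ has a real critical point $b_\Lambda\to b+\tau$. Set
$$K=C_\Lambda\,e^{\lambda\tau\Lambda z}H,\qquad K_3=C_\Lambda\,h,$$
where the real constant $C_\Lambda$ makes $K(b_\Lambda)=1$. Then $[C_\Lambda]\to-\gamma$. By Taylor's formula and $\lambda<1$, we have uniformly on $D_0$
$$K=e^{-\Lambda(\lambda+o(1))(z-b_\Lambda)^2/2},\qquad [K]\le y^2-(\lambda-o(1))(x-b_\Lambda)^2. \tag{20}$$
Moreover, $[K]$ on $-D_0$ and $[K_3]$ on $\pm D_0$ are at most $y^2-\gamma+o(1)$. Using (19) and $2\lambda\tau x\le\tau(1+x^2)$ elsewhere, we find a $\delta_2>0$ such that, for large $\Lambda$,
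$$[K]\le y^2-\delta_2(1+x^2)\ \text{ outside }D_0,\qquad [K_3]\le y^2-\delta_2(1+x^2)\ \text{ on }\mathbb C. \tag{21}$$

**Step VI: Returning to the image domain.** Define $k$ and $k_3$ by $\hat k(\omega)=K(\omega/\sqrt\Lambda)$ and $\hat k_3(\omega)=K_3(\omega/\sqrt\Lambda)$. The function $k_3$ is real, since $K_3$ is real and even on the real axis. Shifting the inversion integral to the line $\operatorname{Im}\omega=t$ and using (20) and (21), we get, uniformly in $t$,
$$|k(t)|\le\frac{e^{-t^2}}{2\pi}\int|\hat k(\omega+it)|\,d\omega\le(\lambda^{-1/2}+o(1))\,g_1(t),\qquad |k_3(t)|\le o(1)\,g_1(t).$$
The subunits
$$T_1=\lambda\operatorname{Re}k,\qquad T_2=\lambda\operatorname{Im}k,\qquad T_3=\lambda k_3$$
therefore satisfy $\sum T_j^2\le(\lambda+o(1))\,g_1^2\le g_1^2$ for large $\Lambda$. Since $K$ is real on the real axis, (18) gives
$$S(\sqrt\Lambda\,x)=\lambda^2\big(K(x)K(-x)+K_3(x)^2\big)=\lambda^2C_\Lambda^2\,w(x)\,e^{-\Lambda x^2/2}.$$
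By (16) and $\phi(0)=-1$, it follows that $\varepsilon\le e^{-\Lambda}$.

Put $\nu_\Lambda=b_\Lambda\sqrt\Lambda$. By (20) and (21), $\hat k(\omega+\nu_\Lambda)\to e^{-\lambda\omega^2/2}$ in $L^1$. Thus $k(t)e^{-i\nu_\Lambda t}$ tends to the Gaussian density with variance $\lambda$, uniformly and, by domination, in $L^1$. Furthermore, $\Lambda/\nu_\Lambda^2\to(b+\tau)^{-2}$. Taking $\lambda$ close to 1, $b$ close to $a$ and $\tau$ small proves Result 3 for the frequencies $\nu_\Lambda$.

Finally, $\nu_{\Lambda+2}/\nu_\Lambda\to1$. Every large $\nu$ is therefore of the form $\varsigma\nu_\Lambda$ with $\varsigma\ge1$ and $\varsigma\to1$. Replacing $T_j(t)$ by $T_j(\varsigma t)$ preserves the window condition, does not increase $\varepsilon$, and leaves the above limits unchanged. This proves Result 3 for all large $\nu$. ∎
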